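# A Short Proof of the Regret Bound for Online Spectral Learning on a Graph with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—** OSLG Bandit, due to Gu and Han, classifies the nodes of a graph while being told only whether each prediction is right. Its main guarantee is an $O(cd\sqrt T\log T)$ high-probability regret bound for $T$ rounds, $c$ classes and $d$ Laplacian eigenvectors. The usual route to such a bound passes through a concentration theorem for vector-valued martingales. In this paper, we give a complete proof that needs no such theorem. First, we compute how the estimation error changes in one round, and keep the negative square that appears. Second, we use half of this square to absorb the label noise, and the other half to pay for overestimating the predicted class. The only probabilistic inequalities used are Markov's inequality, the union bound, and Hoeffding's lemma for a single bit. The algorithm and its parameters are unchanged, and the constants in the bound improve.

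***Keywords*—** Online Learning on a Graph; Bandit Feedback; Regret Bound; Potential Function; Elementary Proof

## I. INTRODUCTION

In online node classification with *bandit feedback*, a learner predicts the class of a node and then finds out only whether it was correct. Gu and Han [8] proposed OSLG Bandit for this problem. It runs one ridge regression per class on spectral features, and predicts the class with the largest upper confidence bound. Their main result [8, Theorem 2] bounds its regret in terms of the graph cut size. The proof is not printed in [8], which describes it as an adaptation of Crammer and Gentile [4].

The existing techniques for such bounds each need some machinery. The analysis in [4], following [6], projects the weights to keep the margins bounded and then applies a Freedman-type inequality. OSLG Bandit makes no projection. The analysis in [5] combines a truncated martingale, Freedman's inequality and an induction, and its confidence radius is too large for the parameters of [8]. The simplest complete analysis we know is the method of mixtures of [1], which is also the standard tool for spectral bandits [13]. It builds a supermartingale for every direction in parameter space, integrates these against a Gaussian measure, applies a stopping argument, and then adds the regularization bias.

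In this paper, we prove the theorem of [8] directly from the update rule. Let $Z_t$ be the squared estimation error, measured in the algorithm's own norm. One line of algebra gives

$$Z_t-Z_{t-1}\le 4q_t+2\xi_tg_t-g_t^2 .$$

Here $\xi_t$ is the label noise, the $q_t$ have a logarithmic sum, and $g_t$ is a rescaled error in the score of the predicted class. The same number $g_t$ appears in the regret of round $t$. Hence one scalar estimate both validates the confidence bounds and controls the errors of the predictions.

The ingredients have a history. The recursion for $Z_t$ and the determinant bound on $\sum_t q_t$ go back to Lai and Wei [10]. They also underlie the Vovk–Azoury–Warmuth forecaster [14] [2], and they appear in [5], where the negative square is discarded. Closest to our concentration step is the work of Chen et al. [3], following [11], which derives self-normalized inequalities from a regression regret bound and a scalar exponential supermartingale. Treating the bias as an initial offset appears in [12]. Charging the errors of played actions to online regression appears, for a different algorithm, in [7]. Our contribution is to obtain all of these effects from one inequality about the algorithm's own iterates.

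### A. Notation and Organization

Vectors and matrices are written in bold. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. Logarithms are natural.

Section II recalls the model and the algorithm. Section III contains the theorem and its whole proof. Section IV compares proofs and settles three ambiguities in the original statement. Section V concludes.

## II. SPECTRAL LEARNING WITH BANDIT FEEDBACK

### A. Spectral Features and Cut Size

Let $\mathbf L$ be the Laplacian of a connected, undirected, weighted graph on $n$ nodes. Its eigenvalues are $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$, with orthonormal eigenvectors $\mathbf v_i$. Each node is represented by its column in

$$\mathbf M=\big[\mathbf v_2/\sqrt{\sigma_2},\ \dots,\ \mathbf v_{d+1}/\sqrt{\sigma_{d+1}}\big]^\top\in\mathbb R^{d\times n}.$$

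As in [8, Eq. (2)], weights $\mathbf U=[\mathbf u_1,\dots,\mathbf u_c]$ define the class functions $\mathbf F=\mathbf M^\top\mathbf U$. We define the cut size by

$$\Phi(\mathbf F)=\tfrac18\operatorname{tr}(\mathbf F^\top\mathbf L\mathbf F)=\tfrac18\|\mathbf U\|_F^2, \tag{1}$$

where the second equality holds because $\mathbf M\mathbf L\mathbf M^\top=\mathbf I$.

When $\mathbf F$ is the $\pm1$ encoding of a partition, a cut edge contributes four times its weight in each of two columns. So (1) is exactly the total weight of the cut edges. No formula for $\Phi$ is given in [8]. The other customary factors ($\frac14$, $\frac12$ or $1$) make $\Phi$ larger, so our bound covers them too. We do not require $\mathbf F$ to be $\pm1$-valued.

### B. Algorithm

In round $t$, the learner receives $\mathbf m_t\in\mathbb R^d$ with $\|\mathbf m_t\|\le B$, which an adversary may choose based on the past. Let $P_t$ and $E_t$ denote probability and expectation given $\mathbf m_1,\dots,\mathbf m_t,y_1,\dots,y_{t-1}$. For a fixed $\mathbf U$, the label obeys

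$$P_t(y_t=k)=\frac{1+\mathbf u_k^\top\mathbf m_t}{2},\qquad k=1,\dots,c. \tag{2}$$

In particular, $|\mathbf u_k^\top\mathbf m_t|\le1$. The regret against the Bayes prediction $y_t^*=\arg\max_k\mathbf u_k^\top\mathbf m_t$ is $R_T=\sum_{t\le T}r_t$, where

$$r_t=P_t(y_t\ne\hat y_t)-P_t(y_t\ne y_t^*)=\tfrac12(\mathbf u_{y_t^*}-\mathbf u_{\hat y_t})^\top\mathbf m_t\in[0,1].$$

> **Algorithm 1** OSLG Bandit [8]
>
> Start with $\mathbf A_{k,0}=\mu\mathbf I$ and $\mathbf b_{k,0}=\mathbf 0$ for every class $k$. For $t=1,2,\dots$:
>
> 1. For every $k$, put $\mathbf w_{k,t}=\mathbf A_{k,t-1}^{-1}\mathbf b_{k,t-1}$ and $\epsilon_{k,t}=\big(\eta_t\,\mathbf m_t^\top\mathbf A_{k,t-1}^{-1}\mathbf m_t\big)^{1/2}$.
> 2. Predict $\hat y_t=\arg\max_k\big(\mathbf w_{k,t}^\top\mathbf m_t+\epsilon_{k,t}\big)$, breaking ties by a fixed rule.
> 3. Observe $z_t=1$ if $\hat y_t=y_t$, and $z_t=-1$ otherwise.
> 4. For $k=\hat y_t$, set $\mathbf A_{k,t}=\mathbf A_{k,t-1}+\mathbf m_t\mathbf m_t^\top$ and $\mathbf b_{k,t}=\mathbf b_{k,t-1}+z_t\mathbf m_t$. Leave the other classes unchanged.

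## III. THEORETICAL ANALYSIS

### A. Regret Bound

Write $\Lambda_t=cd\log\big(1+\frac{tB^2}{cd\mu}\big)$.

**Theorem 1 (Regret Bound of OSLG Bandit)** *Assume (2), let $\mu>0$ and $\delta\in(0,1)$, and run Algorithm 1 with*

$$\eta_t=\mu\|\mathbf U\|_F^2+4\Lambda_{t-1}+72\log\frac{t+4}{\delta}.$$

*With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$R_T\le\sqrt T\left[\mu\Phi(\mathbf F)+\frac32\,cd\log\Big(1+\frac{TB^2}{cd\mu}\Big)+12\log\frac{T+4}{\delta}\right]. \tag{3}$$

Theorem 2 of [8] has $\frac{\mu+1}{2\mu}+2cd$ in place of $\frac32cd$, and $36$ in place of $12$. It therefore follows from (3) term by term.

### B. Proof of Theorem 1

The potential is

$$Z_t=\sum_{k=1}^c\|\mathbf w_{k,t+1}-\mathbf u_k\|_{\mathbf A_{k,t}}^2,\qquad Z_0=\mu\|\mathbf U\|_F^2 .$$

For the predicted class $k=\hat y_t$, define the noise, the score error and the uncertainty by

$$\xi_t=z_t-\mathbf u_k^\top\mathbf m_t,\qquad e_t=(\mathbf w_{k,t}-\mathbf u_k)^\top\mathbf m_t,\qquad h_t=\mathbf m_t^\top\mathbf A_{k,t-1}^{-1}\mathbf m_t .$$

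Put $g_t=e_t/(1+h_t)$ and $q_t=h_t/(1+h_t)$. By (2), $\xi_t=z_t-E_tz_t$ and $|\xi_t|\le2$.

**Step 1: one round.** Only the term $k=\hat y_t$ of the potential changes in round $t$. Write $\mathbf A=\mathbf A_{k,t-1}$ and $\mathbf s=\mathbf b_{k,t-1}-\mathbf A\mathbf u_k$. Before the update, this term equals $\mathbf s^\top\mathbf A^{-1}\mathbf s$, and $e_t=\mathbf m_t^\top\mathbf A^{-1}\mathbf s$.

The update replaces $\mathbf s$ by $\mathbf s+\xi_t\mathbf m_t$. By the Sherman–Morrison formula, it replaces $\mathbf A^{-1}$ by $\mathbf A^{-1}-\mathbf A^{-1}\mathbf m_t\mathbf m_t^\top\mathbf A^{-1}/(1+h_t)$. Hence

$$
\begin{aligned}
Z_t-Z_{t-1}&=2\xi_te_t+\xi_t^2h_t-\frac{(e_t+\xi_th_t)^2}{1+h_t}\\
&=\frac{\xi_t^2h_t+2\xi_te_t-e_t^2}{1+h_t}\ \le\ 4q_t+2\xi_tg_t-g_t^2 .
\end{aligned}\tag{4}
$$

**Step 2: the sum of the $q_t$.** The same update multiplies $\det\mathbf A$ by $1+h_t$. The matrices $\mathbf A_{1,t}/\mu,\dots,\mathbf A_{c,t}/\mu$ have $cd$ eigenvalues in all, with sum at most $cd+tB^2/\mu$. By $h/(1+h)\le\log(1+h)$ and the AM–GM inequality,

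$$\sum_{\tau\le t}q_\tau\le\sum_{\tau\le t}\log(1+h_\tau)=\log\prod_{k=1}^c\det(\mathbf A_{k,t}/\mu)\le\Lambda_t . \tag{5}$$

**Step 3: the noise.** For every real $\theta$ we have $\log E_t\exp(\theta\xi_t)\le\theta^2/2$ (Hoeffding's lemma [9]). Indeed, the left side and its derivative vanish at $\theta=0$, and its second derivative is the variance of a $\pm1$ variable, which is at most $1$.

Since $g_t$ is determined before $y_t$ is drawn, we may take $\theta=g_t/2$. Successive conditioning then shows that

$$N_t=\prod_{\tau\le t}\exp\Big(\frac{\xi_\tau g_\tau}{2}-\frac{g_\tau^2}{8}\Big)$$

has mean at most $1$. By Markov's inequality and $\sum_{t\ge1}\frac1{t(t+1)}=1$, with probability at least $1-\delta$ we have $N_t\le t(t+1)/\delta$ for all $t\ge1$. We work on this event from now on. Summing (4) and using (5) gives, for all $t\ge0$,

$$Z_t+\frac12\sum_{\tau\le t}g_\tau^2\ \le\ Z_0+4\Lambda_t+4\log N_t\ \le\ \eta_{t+1}. \tag{6}$$

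**Step 4: the regret.** By (6), $Z_{t-1}\le\eta_t$. So Cauchy–Schwarz gives $(\mathbf u_j-\mathbf w_{j,t})^\top\mathbf m_t\le\epsilon_{j,t}$ for $j=y_t^*$. By the choice of $\hat y_t$,

$$\mathbf u_j^\top\mathbf m_t\le\mathbf w_{j,t}^\top\mathbf m_t+\epsilon_{j,t}\le\mathbf w_{\hat y_t,t}^\top\mathbf m_t+\epsilon_{\hat y_t,t}.$$

Subtracting $\mathbf u_{\hat y_t}^\top\mathbf m_t$ yields

$$2r_t\le\sqrt{\eta_th_t}+e_t. \tag{7}$$

Fix $T\ge t$ and put $H=\eta_{T+1}+4\ge\eta_t+4$. Add $2r_th_t\le2h_t$ to (7) and divide by $1+h_t$. Since $\sqrt{\eta_t}+2\sqrt{h_t}\le\sqrt{H(1+h_t)}$ by Cauchy–Schwarz, we get

$$2r_t\le\sqrt{Hq_t}+g_t .$$

Now $\sum_{t\le T}q_t\le\Lambda_T$ by (5), and $\sum_{t\le T}g_t^2\le2H$ by (6). We sum over $t$ with Cauchy–Schwarz, and then use $\frac12\sqrt{Hx}\le\frac H{16}+x$ for $x=\Lambda_T$ and $x=2$:

$$
\begin{aligned}
\frac{R_T}{\sqrt T}&\le\frac12\sqrt{H\Lambda_T}+\frac12\sqrt{2H}\ \le\ \frac H8+\Lambda_T+2\\
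&=\mu\Phi(\mathbf F)+\frac32\Lambda_T+9\log\frac{T+5}{\delta}+\frac52 .
\end{aligned}\tag{8}
$$

This gives (3), because $9\log\frac{T+5}{T+4}+\frac52\le\frac95+\frac52<3\log5\le3\log\frac{T+4}{\delta}$. ∎

## IV. DISCUSSION

Nothing in this section is needed for Theorem 1.

### A. Comparison with the Method of Mixtures

Our proof shares Hoeffding's lemma, Step 2 and the optimism inequality (7) with the analysis of [1]. The remaining parts compare as follows.

| Task | Analysis of [1] | This paper |
|---|---|---|
| Control the error in all directions | A family of supermartingales and a $cd$-dimensional Gaussian integral | Inequality (4) and one scalar sequence $N_t$ |
| Bound the regularization bias | A separate decomposition | The initial value $Z_0$ |
| Cover all horizons | A stopping argument | A union bound |
| Bound the score error $e_t$ | A second use of the confidence ellipsoid | Already contained in (6) |

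The last row also improves the constant. The customary estimate $e_t\le\sqrt{\eta_th_t}$ leads to the main term $\sqrt{T\eta_T\Lambda_T}$, about twice that of (8).

The method of mixtures remains more general. It allows unbounded sub-Gaussian noise, and its squared radius contains $\Lambda_t$ where ours contains $4\Lambda_t$. Neither advantage is needed here, since the feedback is one bit and the $\eta_t$ prescribed in [8] already has the factor $4$.

### B. Reading the Original Statement

**The norm in $\eta_t$.** In [8], $\eta_t$ contains the undefined norm $\|\mathbf U\|_2$. We have read it as the Euclidean norm of the stacked vectors $\mathbf u_k$. Bound (3) also holds if the algorithm uses the smaller value $\eta_t'$ given by the operator norm.

To see this, let $Z_{k,t}$ be the $k$-th term of $Z_t$. Let $N_{k,t}$ be the product of the factors of $N_t$ with $\hat y_\tau=k$. As in Steps 1–3, $N_{k,t}$ has mean at most $1$, and

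$$Z_{k,t}\le\mu\|\mathbf u_k\|^2+4\Lambda_t+4\log N_{k,t}.$$

At most $t$ classes have been predicted by round $t$, and the others have $N_{k,t}=1$. So $X_t=t+\sum_k(N_{k,t}-1)$ is at least the sum of $N_{k,t}$ over the predicted classes, and it has mean at most $t$.

Apply Markov's inequality to $N_t+X_t$ at level $t(t+1)^2/\delta$, and take a union bound over $t$. With probability at least $1-\delta$, all $N_t$ and $N_{k,t}$ are at most $(t+1)^3/\delta$. Then (6) still holds. Moreover $Z_{k,t-1}\le\eta_t'$ for every $k$, since the operator norm of $\mathbf U$ is at least $\|\mathbf u_k\|$. This gives (7) with $\eta_t'\le\eta_t$, and the rest of Step 4 is unchanged.

**A test instance.** Our other two conventions are justified by one example. Take $d=B=1$, $\mathbf m_t=1$, $\mathbf u_1=1$, and $\mathbf u_k=-1$ for $k>1$. These features arise from two unit-weight cliques of $T$ nodes, joined by all cross edges with weight $(2T)^{-2}$, when the nodes of one clique are presented.

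Every label is $1$, so $R_T$ counts the predictions of other classes. A class predicted $j$ times has uncertainty $1/(\mu+j)$ and score $\pm j/(\mu+j)$, with the plus sign for class $1$.

**The exploration bonus.** We use $\epsilon_{k,t}$ as defined in the text of [8, Section III-A]. The pseudocode there places $\eta_t$ outside the square root. This must be a misprint, because the theorem would then fail.

In the test instance, take $\mu=1$, $\delta=\frac12$ and $T=c^3$, with $c$ even and large. For $T/2<t\le T$ we have $\eta_t=\Theta(c\log c)$. Once class $1$ has been predicted $T/2$ times, its upper confidence bound is at most $1+o(1)$. Some other class has been predicted at most $c^2$ times, and its upper confidence bound is $\Omega(\log c)$. So class $1$ is not predicted again, and $R_T\ge c^3/2$. The claimed bound is only $O(c^{5/2}\log c)$.

**The link between $\mathbf F$ and $\mathbf U$.** The relation $\mathbf F=\mathbf M^\top\mathbf U$ is not repeated in the statement of [8, Theorem 2], but it cannot simply be dropped. Otherwise one could choose a constant labeling, for which $\Phi(\mathbf F)=0$.

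In the test instance, take $c=16$, fix $T$ and $\delta$, and let $\mu\to\infty$. A class predicted $j$ times has upper confidence bound

$$\sqrt{\eta_t/\mu}+(\pm1-2)\,j/\mu+O(\mu^{-2}).$$

Thus class $1$ is chosen only when its count is at most three times that of class $2$, which gives $R_T\ge(T-1)/4$. The bound of [8] with $\Phi=0$ tends to $36\sqrt T\log\frac{T+4}{\delta}$, which is smaller when $T$ is large.

## V. CONCLUSIONS

We have (i) proved the regret bound of OSLG Bandit from a one-round potential inequality, with no Gaussian mixture, Freedman-type inequality, stopping time or projection; and (ii) obtained smaller constants for the same algorithm, with the cut size measured as the total weight of the cut edges. Both results come from keeping the negative square in (4) and using it for the noise and for the regret.
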